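# Maintaining All Cofactors of the Assignment Problem with Changing Costs in Near-Quadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The (i, j) cofactor of an n × n assignment problem is its optimal cost once row i and column j are removed. The table of all cofactors is the min-plus analogue of the adjugate matrix, and it gives the effect of any proposed row or column change in O(n) time. We show that the whole table can be maintained through q row and column replacements in O((n + q) n² log³ n) expected time. Costs are arbitrary real numbers or ∞, provided that some assignment has finite cost. Up to logarithmic factors, the amortized time per change equals the size of the table, and equals the time the dynamic Hungarian algorithm takes to repair one assignment.

The answers are always correct. Randomness only breaks ties, and the time bound assumes that the changes do not depend on it. If every optimum is unique, the algorithm is deterministic. We prove the same expected bound for all-pairs marginal costs in a minimum-cost flow under unit changes that preserve feasibility.

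## 1 Introduction

In the assignment problem, n workers must be matched to n jobs at least total cost. Mills-Tettey, Stentz and Dias [8] showed that when the costs of one worker or one job change, an optimal assignment can be repaired in O(n²) time. Their dynamic Hungarian algorithm responds to a change that has happened. A planner also needs to know about changes that might happen. What would it cost to commit this worker to that job? What if a worker and a job both drop out? Which of many possible moves of a vehicle would help most?

One table answers all of these questions. Let cof(i, j) be the optimal cost with row i and column j deleted. If row i is replaced by costs c′₁, …, c′ₙ, the new optimum is

$$\min_j \big(c'_j + \mathrm{cof}(i,j)\big), \tag{1}$$

and similarly for a column. The table takes O(n³) time to compute, and one actual change can make nearly all of it obsolete. For unrestricted costs, we know of no earlier method that updates it faster than recomputing it.

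Two related tables can be updated in roughly n² time. One is the inverse of a matrix over a field, by the Sherman–Morrison formula. That formula uses subtraction, which has no min-plus counterpart. The other is the distance table of a directed graph, by the algorithm of Demetrescu and Italiano [2]. This is the special case of our problem in which the diagonal is always an optimal assignment. In the general case, one changed entry can give every worker a new job.

This paper solves the general case. We maintain all cofactors through q row or column replacements in O((n + q) n² log³ n) expected time, including initialization (Theorem 5). The costs are real or ∞, and an assignment of finite cost must exist at all times. The changes may depend on the tables, but not on the random numbers that break ties. Between changes, an optimal assignment for any proposed new row or column is available in O(n) worst-case time.

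Adding 1 to a row can alter n(n − 1) cofactors. For an explicitly stored table, the amortized bound is therefore optimal up to the logarithmic factor. Section 6 extends the result to minimum-cost flows under unit changes.

The algorithm only adds, subtracts and compares costs, but its analysis is algebraic. The cofactors are the orders of magnitude of the entries of a matrix inverse, up to a common shift, and each change alters that inverse by rank one. We deduce that over any k changes, the shortest paths that get longer or shorter have only O(k) possible first arcs at an average node, when taken at their shorter stage. This holds however much the assignment changes.

## 2 Background

### 2.1 Terminology and Notation

Let C = (c_ij) be an n × n cost matrix, n ≥ 2. Row i corresponds to a node v_i and column j to a node u_j. An *assignment* is a perfect matching of rows to columns, and opt denotes the least cost of an assignment. We assume throughout that opt is finite. Cofactors may be infinite.

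Finite costs lie in a totally ordered abelian group Γ. We use only the real numbers with a constant number of integer coordinates appended, ordered lexicographically. An addition, subtraction or comparison takes unit time.

Let M be an optimal assignment. Its *residual graph* has an arc v_i → u_j of length c_ij for each unmatched finite entry, and an arc u_j → v_i of length −c_ij for each matched entry. No cycle has negative length. All cycles have positive length exactly when M is the unique optimum.

In any directed graph, ℓ(a, b) is the length of the arc a → b, or ∞ if there is none, and d(a, b) is the distance from a to b. We use the standard identity

$$\mathrm{cof}(i,j) = \mathrm{opt} + d(u_j, v_i). \tag{2}$$

Indeed, flipping a simple path from u_j to v_i gives a matching that misses just these two nodes, and adds the length of the path to the cost. Conversely, any such matching differs from M by such a path and some cycles.

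A *potential* assigns a value φ(a) to each node. The *reduced value* of a length or distance δ from a to b is δ + φ(a) − φ(b). A potential is *strict* if every arc has positive reduced length.

### 2.2 Dynamic Hungarian Algorithm

The Hungarian algorithm [6] can be implemented to find, in O(n³) time, an optimal assignment M and dual variables with α_i + β_j ≤ c_ij, with equality on M. The dynamic Hungarian algorithm [8] restores both in O(n²) time after a row or column is replaced. In its shortest-path form [9] it uses only additions, subtractions and comparisons, so it works over Γ.

Setting φ(v_i) = −α_i and φ(u_j) = β_j makes all reduced lengths nonnegative. The optimum is then unique exactly when the arcs of reduced length zero form an acyclic graph. In that case, let τ number the nodes in a topological order of that graph. Append a last coordinate, equal to 0 for lengths and to −τ(a) for φ(a). The potential becomes strict. Thus in O(n²) time we either detect a tie or obtain a strict potential.

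### 2.3 Related Work

**2.3.1 Repair and sensitivity of assignments.** Toroslu and Üçoluk [15] handle the addition of one row and one column in O(n²) time. Morita et al. [9] handle a change at one node in O(m + n log n) time when there are m finite entries. Like [8], these algorithms maintain one primal and one dual solution. Michael et al. [7] study the sensitivity of a fixed instance. Niv, MacCaig and Sergeev [11] study the cofactor table under the name *tropical adjoint*.

By (2), the table can be recomputed with one all-pairs shortest path computation. The recent algorithm of Alman and Vassilevska Williams [1] does this for real costs in O(n^2.998) expected time.

**2.3.2 Dynamic shortest paths.** Demetrescu and Italiano [2] maintain all distances in O(n² log³ n) amortized time per node update. Thorup [14] improves the logarithmic factors and allows negative lengths and negative cycles. A repair of an assignment may reverse arcs at all 2n nodes of the residual graph, so a direct application of these results gives no subcubic bound.

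We take from [2] two ideas: a candidate path should be formed from an optimal prefix and an optimal suffix, and formerly optimal paths should be kept for a while. Our records and links correspond to their historical and locally historical paths. Time scales that double also appear in [2, 14]. Those analyses rely on an update destroying only the paths through one node. Here that property fails, and the rank bound of Theorem 2 replaces it.

**2.3.3 Algebraic methods.** Encoding matchings by a determinant with indeterminate entries is classical [3], as is placing the costs in exponents [10]. Sankowski [12, 13] maintains matrix inverses to solve dynamic reachability and matching problems. For weighted matching this takes time polynomial in the magnitude of the costs. We use such matrices only in the proofs, so the magnitude of the costs does not matter.

## 3 The Cofactor Problem with Changing Costs

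We are given a cost matrix, followed by a sequence of changes that each replace one row or one column. After each change we must produce all cofactors. By (2), it is enough to maintain the distances in the residual graph.

Put L = ⌈log₂ n⌉ and T = 2^L. The algorithm works in *phases* of at most T time steps, numbered from 0. A *block of level h*, for 0 ≤ h ≤ L, consists of the times of the phase in an interval [k2^h, (k + 1)2^h). Let G_t be the graph at time t. For now we assume only that the G_t share a set of O(n) numbered nodes, and that each comes with a strict potential.

**Cells and labels.** Each ordered pair of distinct nodes (a, b) has a *forward cell* and a *backward cell*. Their *labels* are the lexicographic minima

$$F(a,b)=\min_{y\ne a}\big(\ell(a,y)+d(y,b),\;y\big),\qquad B(a,b)=\min_{x\ne b}\big(d(a,x)+\ell(x,b),\;x\big). \tag{3}$$

All pairs with infinite first component are identified with one largest label, ∞. The first component of a finite label is d(a, b). The second is its *witness*, which identifies the first or last arc of a shortest path. Adding a length to a label means adding it to the first component. A subscript t indicates the time.

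**Records.** A cell stores some of its present and past finite labels as *records*. Each record has a *term*, which is a block, and is discarded when its term ends. It is deleted earlier if the label of its cell rises above it.

**Links.** Let a ≠ b. Suppose that

- the forward cell (a, x) holds a record (δ, y), and
- the backward cell (y, b) holds a record (δ′, x).

These two records form a *link*, which stands for a route a → y ⇝ x → b. The link exists for as long as both records do.

**Offers.** This link makes two *offers*, using the current arc lengths. It offers (δ + ℓ(x, b), y) to the forward cell (a, b), and the *base* of this offer is the record (δ, y). It offers (ℓ(a, y) + δ′, x) to the backward cell (a, b), with base (δ′, x). These two cells also have the *direct offers* (ℓ(a, b), b) and (ℓ(a, b), a), respectively.

Figure 1 computes the labels at one time step. Like Dijkstra's algorithm, it proceeds in order of reduced distance. Obsolete records are not known in advance, and step 2(a) detects those that would otherwise cause an error.

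> **Sweep**
>
> **Input:** G_t, a strict potential, and the records and links left from time t − 1 (none if t = 0).
>
> **Output:** The label of every cell.
>
> 1. Recompute the offers that involve an arc whose length changed. Mark all cells unsettled.
> 2. While some unsettled cell has a finite offer, choose an unsettled cell whose least offer λ has the smallest reduced value.
>    - (a) If λ has a base that belongs to an unsettled cell, delete that base.
>    - (b) Otherwise, **Settle** the chosen cell with λ.
> 3. **Settle** all remaining cells with ∞.
> 4. Discard the records whose terms end at t.
>
> **Settle** a cell with λ:
>
> 1. Mark the cell settled, and output λ as its label.
> 2. Delete its records that are smaller than λ.
> 3. If λ is finite and the cell has no record equal to λ, create one, together with all its links. Its term is the largest block containing t in which no earlier label of this cell exceeds λ.

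*Figure 1: Computing the labels at time t.*

Figure 2 applies this procedure to the assignment problem. The first coordinate of a cofactor of the perturbed matrix is the corresponding cofactor of C.

> **Dynamic Cofactors**
>
> **Input:** A cost matrix and a sequence of row or column replacements.
>
> **Output:** All cofactors, initially and after each replacement.
>
> 1. To begin a phase, discard all records. Draw independent uniform integers p_ij from {1, …, 8n³}. During the phase, treat each finite cost c_ij as the pair (c_ij, p_ij). Run the Hungarian algorithm on the current matrix.
> 2. At each later time of the phase, apply the replacement and run the dynamic Hungarian algorithm.
> 3. At every time, test whether the optimum is unique. If it is not, begin a new phase with the current matrix. If it is, compute a strict potential, run **Sweep** on the residual graph, and output the cofactors given by (2).
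> 4. After T time steps, begin a new phase with the next matrix.

*Figure 2: The dynamic cofactor algorithm.*

## 4 Example

Consider the following matrix and its cofactor table. No tie-breaking is needed.

$$C=\begin{pmatrix}1&2&9\\9&1&2\\2&9&1\end{pmatrix},\qquad \mathrm{cof}=\begin{pmatrix}2&4&3\\3&2&4\\4&3&2\end{pmatrix}.$$

The diagonal is optimal, with cost 3. At time 1, row 1 becomes (7, 2, 9). Equation (1) gives the new optimum as min(7 + 2, 2 + 4, 9 + 3) = 6. The new assignment is {v₁u₂, v₂u₃, v₃u₁}, so every worker changes jobs. The new table has rows (2, 4, 3), (3, 8, 4) and (4, 9, 8).

At time 1, the forward cell (v₂, v₃) creates the record (4, u₂), and the backward cell (u₂, u₃) creates the record (4, v₃). Their link offers (5, u₂) to the forward cell (v₂, u₃). This is the correct label, and it stands for the path v₂ → u₂ → v₁ → u₁ → v₃ → u₃.

Suppose the change is undone at time 2 and repeated at time 3. At time 2, every arc of this path is reversed. However, d(v₂, v₃) and d(u₂, u₃) both fall to 1, so both records survive, and their link is used again at time 3. Keeping such records is what prevents repeated reversals from rebuilding all the links.

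## 5 Proofs

Reversing all arcs exchanges the roles of forward and backward cells, so we give each argument for forward cells.

**Theorem 1.** *Given a strict potential, Sweep outputs the correct label of every cell. Every record deleted in its steps 2 and 3 is smaller than the current label of its cell.*

**Proof.** We begin with two facts about labels. First, for x ∉ {a, b},

$$F(a,b)\le F(a,x)+\ell(x,b). \tag{4}$$

This follows from (3), since d(y, b) ≤ d(y, x) + ℓ(x, b) for every y.

Second, suppose F(a, b) is finite and has witness y ≠ b. Let x be the witness of B(y, b). Then

$$d(a,b)=\ell(a,y)+d(y,x)+\ell(x,b).$$

The triangle inequality forces d(a, x) = ℓ(a, y) + d(y, x). Cycles have positive length, so x ≠ a. The witness of F(a, x) is at most y by (3), and at least y by (4). Hence records equal to F(a, x) and B(y, b) form a link that offers exactly F(a, b). Because the potential is strict, both (a, x) and (y, b) have smaller reduced distance than (a, b). In the remaining case y = b, the direct offer equals F(a, b).

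We now use induction on the iterations of step 2. Assume that all settled cells have correct labels. Each then holds a record equal to its label, and no smaller record. Let μ be the least reduced distance of an unsettled cell. The second fact gives:

(∗) If μ is finite, every unsettled cell of reduced distance μ has its correct label among its offers.

Let the chosen cell be the forward cell (a, b), and let π be the reduced value of λ. By (∗), π ≤ μ. There are two cases.

*Case 1: Step 2(a) is taken.* The base belongs to an unsettled cell (a, x). Its reduced value is π minus the reduced length of x → b, which is less than μ. The reduced distance of (a, x) is at least μ. The deleted record is therefore smaller than F(a, x).

*Case 2: Step 2(b) is taken.* If λ is a direct offer, then λ ≥ F(a, b) by (3). Otherwise its base belongs to a settled cell (a, x) and is at least F(a, x), so λ ≥ F(a, b) by (4). The reduced distance of (a, b) is thus at most π ≤ μ, and so equals μ. By (∗), F(a, b) is an offer. Since λ is the least offer, λ = F(a, b).

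Each iteration settles a cell or deletes a record of an unsettled cell, so step 2 ends. At that point (∗) shows that μ = ∞, and step 3 is correct. ∎

Let I be an interval of times. Call an arc a → y *forward unstable in I* if there are a node b and times s, t ∈ I such that

$$F_t(a,b)\text{ has witness }y\qquad\text{and}\qquad F_t(a,b)<F_s(a,b).$$

The time s may come before or after t. *Backward unstable* arcs are defined in the same way from B. The next theorem is the central step of the analysis.

Recall that a *valuation* on a field K is a map val: K → Γ ∪ {∞} that is infinite only at 0 and satisfies val(fg) = val f + val g and val(f + g) ≥ min(val f, val g).

**Theorem 2.** *Let I be an interval of k times and let a be a node. Let Y be a set of nodes y for which ℓ_t(a, y) is finite and constant on I. Suppose there are matrices N_t, t ∈ I, over a field with a valuation, such that*

- *val N_t(y, b) = d_t(y, b) for all y ∈ Y and all nodes b, and*
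- *consecutive matrices differ by rank at most r.*

*Then at most r(k − 1) arcs a → y with y ∈ Y are forward unstable in I.*

**Proof.** For a vector w ∈ K^Y define

$$\kappa(w)=\min_{y\in Y}\big(\ell(a,y)+\operatorname{val} w_y,\;y\big),$$

with κ(0) = ∞. For w ≠ 0, call the minimizing y the *lead* of w. We have κ(−w) = κ(w) and κ(w + w′) ≥ min(κ(w), κ(w′)). Consequently,

$$\kappa(w)<\kappa(w')\ \Longrightarrow\ \kappa(w\pm w')=\kappa(w). \tag{5}$$

Vectors with distinct leads are linearly independent. To see this, note that multiplication by a nonzero scalar preserves the lead. The nonzero terms of a nontrivial linear combination therefore have distinct values of κ. By (5), their sum has the least of these values, so it is nonzero.

Let W ⊆ K^Y be the sum of the column spaces of the k − 1 consecutive differences. Its dimension is at most r(k − 1), and it contains every column of N_t − N_s for all s, t ∈ I.

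Suppose a → y is forward unstable, with y ∈ Y and with b, s, t as in the definition. Let w and w′ be column b of N_t and of N_s. By (3),

$$\kappa(w)=F_t(a,b)<F_s(a,b)\le\kappa(w').$$

By (5), the vector w − w′ ∈ W has lead y. Distinct unstable arcs thus give independent vectors in W. ∎

**Theorem 3.** *Let G_t be the residual graphs of a sequence of cost matrices, each with a unique optimum and each obtained from the previous one by replacing a row or a column. Then O(n) arc lengths change at each step, and in any interval of k times O(kn) arcs are forward or backward unstable.*

**Proof.** A length changes only at an entry of the replaced row or column, of the old assignment, or of the new one. This proves the first claim.

Take indeterminates ξ_ij and η_ij. Consider finite sums Σ f_γ z^γ, where γ ∈ Γ and each f_γ is a rational polynomial in the indeterminates. Since Γ is totally ordered, these sums form an integral domain. The least exponent of z extends to a valuation on its field of fractions. Define

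$$A_{ij}=\xi_{ij}z^{c_{ij}},\qquad A^*_{ij}=\eta_{ij}z^{c_{ij}},\qquad\text{where } z^\infty=0.$$

Different permutations contribute different monomials to a determinant, so nothing cancels. Hence val det A = opt, and the minor that omits row i and column j has valuation cof(i, j). In particular A is invertible, and

$$\operatorname{val}A^{-1}(j,i)=\mathrm{cof}(i,j)-\mathrm{opt}=d(u_j,v_i). \tag{6}$$

By Cramer's rule, entry (j, j′) of A⁻¹A\* is a quotient of two determinants. The denominator is det A. The numerator comes from A by replacing column j with column j′ of A\*, and again nothing cancels in it. Therefore

$$\operatorname{val}(A^{-1}A^*)(j,j')=\min_i\big(d(u_j,v_i)+c_{ij'}\big)=d(u_j,u_{j'}). \tag{7}$$

For the last equality, the terms with (i, j′) unmatched are at least d(u_j, u_j′). The matched term equals it, because the only arc entering that v_i comes from u_j′ and has length −c_ij′.

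So the matrix N = [A⁻¹ | A⁻¹A\*] represents the distances from all column nodes to all nodes. One replacement changes each of A and A\* by rank at most 1. The identity

$$A_t^{-1}-A_{t-1}^{-1}=-A_t^{-1}(A_t-A_{t-1})A_{t-1}^{-1}$$

shows that it also changes A⁻¹ by rank at most 1. Since N = A⁻¹[Id | A\*], it changes N by rank at most 2.

In an interval of k times, O(kn) arcs change length. Among the other arcs, Theorem 2 allows at most 2(k − 1) forward unstable arcs out of each row node, because those arcs all end at column nodes. Each column node has at most one unchanged outgoing arc. The total is O(kn).

Reversing all arcs gives the residual graphs of the transposed matrices, so the backward bound follows too. ∎

**Theorem 4.** *Suppose that the graphs of a phase come with strict potentials, that O(n) arc lengths change at each step, and that O(kn) arcs are unstable in any interval of k times. Then all the calls to Sweep in the phase take O(n³ log³ n) time and O(n³ log² n) space.*

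**Proof.** We first count records, then links, and then operations.

*Records.* After a cell is settled at time t, each of its records equals the largest label the cell has had so far in that record's term. This is true when the record is created, and a larger label deletes it. The records of a cell are distinct, so their terms are distinct blocks containing t. A cell therefore never holds more than L + 1 records.

Consider a record created at time t. Define its *level* as the largest h such that the record equals the maximum label of its cell over the whole level-h block containing t. This maximum includes future times, and the algorithm does not know the level. Levels have two properties.

(a) *During a block J of level h, a cell creates at most one record of level at least h.* Such a record equals the maximum label over J. Its term contains J, and by Theorem 1 it is not deleted during J. While it exists, no equal record is created.

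(b) *Let a record have level h < L, and let J′ be the block of level h + 1 in which it is created. Then its witness arc is unstable in J′, and the record exists only at times in J′.* The cell has a larger label at some time s ∈ J′, which gives the first claim. If s precedes the creation, the term of the record lies inside J′. If s follows the creation, the record is gone by the end of time s.

*Links.* Two records are linked at most once, when the later one is created. Consider a link between a record ρ = (δ, y) of the forward cell (a, x) and a record ρ′ = (δ′, x) of the backward cell (y, b). By symmetry, we count only the links in which the level h of ρ is at most the level of ρ′.

Fix h < L and the block J′ of level h + 1 in which ρ is created. The link is determined by four successive choices.

1. Choose the arc a → y. By (b) it is unstable in J′, so there are O(2^h n) choices.
2. Choose b. There are O(n) choices.
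3. Choose ρ′ in the backward cell (y, b). It has level at least h, and by (b) it exists at some time in J′. At most L + 1 such records were created before J′. By (a), at most two are created during J′. This choice determines x.
4. Choose ρ in the forward cell (a, x). By (a), there are at most two choices.

This gives O(2^h n² L) links. There are at most T/2^(h+1) blocks J′, so summing over blocks and levels gives O(T n² L²).

If h = L, both records have level L. By (a), each cell has at most one such record, so a, y and b determine the link. This adds O(n³). The phase therefore creates O(n³ log² n) links.

*Operations.* Keep the offers to each cell in a balanced search tree. Keep the unsettled cells in another, ordered by the reduced values of their least offers. Each record has a list of its links. Each link is also listed under its two arcs a → y and x → b.

To find new links, keep two lists for each pair (y, x). One contains the records with witness y in forward cells (·, x). The other contains the records with witness x in backward cells (y, ·). A new record is linked to every member of the opposite list, except for at most L + 1 members that would give a = b. Creating or removing a link, or recomputing its offers, takes O(log n) time.

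At any moment O(nL²) links use a given first arc a → y, since such a link is determined by b and two records. The same holds for a given last arc. Step 1 of Sweep therefore recomputes O(n²L²) offers per time step, and O(n³L²) per phase.

Terms are found by keeping, for each cell, its maximum label so far in each of the L + 1 current blocks. Each cell is settled once per time step and creates at most one record, so the remaining work is O(n³ log n) per phase. The bounds follow. ∎

**Theorem 5.** *Let an n × n matrix with entries in ℝ ∪ {∞} undergo q row or column replacements, and suppose it always has an assignment of finite cost.*

1. *The algorithm of Figure 2 outputs all cofactors correctly after every replacement, using O(n³ log² n) space.*
2. *If the replacements are independent of the tie-breaking numbers, the expected total time is O((n + q) n² log³ n). The replacements may depend on the cofactors that have been output.*
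3. *If every matrix in the sequence has a unique optimal assignment, the same time bound holds deterministically.*
4. *Between replacements, given any proposed new row or column, we can find in O(n) worst-case time an optimal assignment for the resulting matrix, or report that none has finite cost.*

**Proof.** Part 1 follows from Theorems 1, 3 and 4 and equation (2). These theorems also bound the time of each phase by O(n³ log³ n), since the Hungarian computations add only O(n³).

For part 2, the cofactors that are output depend only on the costs. We may therefore fix the sequence of matrices. The isolation lemma [10] states that if m elements receive independent uniform weights from {1, …, R}, then any fixed nonempty family of subsets has a unique lightest member with probability at least 1 − m/R. Apply it to the optimal assignments of each unperturbed matrix.

Whatever happened earlier, a new phase is ended by a tie with probability at most Tn²/(8n³) ≤ 1/2. At most ⌈(q + 1)/T⌉ phases end without a tie. The expected number of phases is thus O(1 + q/n).

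For part 3, set every p_ij to zero.

For part 4, suppose a new row i is proposed. Find the column j that minimizes (1). If the minimum is finite, follow forward witnesses from u_j to v_i. The reduced distance to v_i falls at each step, so this traces a simple shortest path. Flip that path in a copy of M and add the edge v_i u_j. A proposed column is handled in the same way. ∎

When there are several optima, an assignment reported under part 4 may reveal information about the tie-breaking numbers. Replacements chosen using that information are covered by part 1, but not by the time bound of part 2.

## 6 Further Results

Theorem 5 also computes large families of subproblems in polylogarithmic expected time per answer.

**Corollary 6.** *Let C be an n × n real matrix.*

1. *The cofactor tables of all its leading principal submatrices can be computed in O(n³ log³ n) expected time.*
2. *For fixed k ≥ 2, the optimal costs of all submatrices obtained by deleting k rows and k columns can be computed in O(n^(2k) log³ n) expected time.*

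**Proof.** To delete row i and column j, replace row i by a row with 0 in column j and ∞ elsewhere. For part 1, do this for the diagonal positions from last to first. For part 2, go through the O(n^(2k−2)) choices of k − 1 rows and k − 1 columns. For each choice, delete them in pairs, read the table, and restore them. ∎

Theorems 1, 2 and 4 do not require a bipartite graph, and they apply to minimum-cost flows. Consider a network on n nodes with at most one arc per ordered pair, real costs, finite integer capacities and integer supplies. The *marginal cost* from a to b is the change in optimal cost when one more unit must be sent from a to b. It equals the distance in the residual graph of an optimal flow.

A *unit change* does one of three things: it moves one unit of supply between two nodes, changes one capacity by 1, or changes the cost of an arc of capacity at most 1.

**Theorem 7.** *Given such a network and an optimal integer flow, all marginal costs can be maintained through q unit changes that preserve feasibility. The answers are always correct. If the changes are independent of the tie-breaking numbers, the expected total time is O((n + q) n² log³ n).*

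**Proof.** *Perturbation.* In each phase, draw p_e uniformly from {1, …, 8n³} for every ordered pair e. View an arc e as a bundle of parallel unit-capacity *strands*, where strand k costs (c_e, p_e, k). An optimal flow uses the lowest strands of each arc. The graph G_t keeps only the shortest residual strand for each ordered pair, so the strands need not be stored.

A simple cycle of G_t either uses distinct arcs of the network, or goes back and forth on one arc and has length (0, 0, 1). Hence all cycles are positive if the optimal flow for the costs (c_e, p_e) is unique.

We bound the probability of a tie as in [4]. If that optimum is not unique, push flow around a zero-cost cycle until some arc e becomes empty or full. Then e is empty in one optimum but not in another, or full in one but not in another. Fix the other tie-breaking numbers. Each of these two events occurs for at most one value of p_e: any increase then makes e empty in all optima, or any decrease makes it full in all optima. A phase thus meets a tie with probability at most 2Tn²/(8n³) ≤ 1/2.

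*Maintaining the flow.* At the start of a phase we have an optimal flow for the costs c_e. Compute a potential by the Bellman–Ford algorithm, fix the flow on arcs of nonzero reduced cost, and minimize the costs p_e on the other arcs. The algorithm of [5] solves a minimum-cost flow problem with integer costs of magnitude at most P in O(n³ log(nP)) time, which here is O(n³ log n). Another Bellman–Ford computation gives a potential for G₀ or finds a negative cycle.

A unit change moves a unit of supply, or inserts, deletes or replaces one strand. The usual shortest augmenting path step restores the optimal flow and its potential with at most two runs of Dijkstra's algorithm. It reroutes one unit along each of at most two simple paths, so O(n) lengths change. We make the potential strict as in Section 2.2. Whenever a nonpositive cycle is found, we begin a new phase.

*Unstable arcs.* For the analysis only, encode the flow problem as a large assignment problem. Create one row for each strand that exists at some time of the phase, and one *port* row for each node. Give each node a the following number of columns:

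$$1+(\text{number of these strands leaving }a)-\mathrm{supply}(a).$$

The port of a has cost 0 in the columns of a. A strand from a to b has cost 0 in the columns of a. If it currently exists, it has its own cost in the columns of b. All other entries are ∞.

Assignments of finite cost correspond to feasible flows of equal cost, where a strand carries flow when it is assigned to its head. By feasibility, each node always has at least one column. Designate one column of each node for the whole phase.

Moving a unit of supply transfers one undesignated column between two nodes. Each of the other unit changes replaces at most one row. Deleting the designated column of a and the port of b encodes sending one more unit from a to b, so this cofactor is opt + d(a, b).

Form the matrix A for this assignment problem. By the first equality in (6), a fixed n × n submatrix of A⁻¹ has valuations d_t(a, b), and it changes by rank at most 1 at each step. Apply Theorem 2 to this submatrix, and to its transpose for the reversed graph. Together with the O(kn) arcs that change length, this gives O(kn) unstable arcs in any k consecutive times.

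Theorems 1 and 4 now apply, and the phases are counted as in Theorem 5. ∎

The restriction to unit changes would be hard to remove. If one change could move any amount of supply within the same time bound, we could detect a 4-clique in an n-vertex graph H in O(n³ log³ n) expected time. To our knowledge, no such algorithm is known.

For the reduction, make four layers, each with one arc per vertex of H. Join consecutive layers along the edges of H, from heads to tails. For each vertex w, add a source joined to the tails, and a sink joined from the heads, of the arcs of all vertices not adjacent to w, including w. All capacities are 1 and all costs are 0. Send from this source to this sink an amount equal to the degree of the source. This saturates exactly those vertex arcs. For a neighbor x of w, the marginal cost from its first copy to its last is then finite exactly when x lies on a triangle among the neighbors of w. So 2n changes suffice.

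## 7 Conclusions

We have shown that all n² cofactors of an assignment problem can be maintained under row and column replacements in O(n² log³ n) expected amortized time, provided the replacements do not depend on the tie-breaking numbers. This is within a polylogarithmic factor of the time the dynamic Hungarian algorithm spends on one solution. It extends the near-quadratic bound for dynamic all-pairs shortest paths to residual graphs, in which one change can reverse a path through every node. The bound holds because the rank of a change limits the number of unstable arcs, even when the change touches the whole graph.

The time bound is amortized, the space bound is about cubic, and we have not tested the algorithm experimentally. We leave open a near-quadratic worst-case bound, a deterministic treatment of ties within the same time, and the corresponding result for perfect matchings in nonbipartite graphs.
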